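\documentclass[runningheads,fleqn]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\fv}{\mathtt{fv}}
\newcommand{\pos}{\mathit{Pos}}
\newcommand{\dg}{\mathfrak{d}}
\newcommand{\val}{\mathit{val}}
\newcommand{\mc}{\mathit{cut}}
\newcommand{\start}{\mathit{start}}
\newcommand{\org}{\mathit{org}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\eqq}{\simeq^?}
\newcommand{\hopt}{\textsc{Hopt}}
\newcommand{\Safe}{\textsf{SafeEdge}}
\newcommand{\Lab}{\textsf{Label}}

\begin{document}
\title{Higher-Order Pattern Unification Modulo Similarity Relations for Arbitrary T-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pattern Unification Modulo Similarity for Arbitrary T-Norms}
\institute{}
\maketitle

\begin{abstract}
Dundua and Kutsia proved that, under the minimum T-norm, higher-order patterns that are unifiable modulo a similarity relation have a most general unifier of highest degree. We extend this theorem to every T-norm, for similarity relations with finite classes. A solvable problem has a unifier of highest degree that is most general symbol by symbol. This notion implies theirs under the minimum T-norm. Under every other T-norm, their notion can fail to give even a finite complete set of pattern unifiers. We present an algorithm and prove its termination, soundness, and completeness. For classes of bounded size it takes deterministic polynomial time, apart from solving one graph labeling problem and evaluating the degree. That labeling problem is itself a special case of unification. For the product and {\L}ukasiewicz T-norms, with rational degrees in the input, unifiability is in P for classes of size two and NP-complete for classes of size three.

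\keywords{Unification \and Higher-order patterns \and Similarity relations \and T-norms}
\end{abstract}

\section{Introduction}
\label{sect:intro}

In similarity-based reasoning, two different symbols may be matched at the price of a lower degree. A T-norm says how these prices accumulate. Under the minimum T-norm only the worst mismatch counts. Under the product and {\L}ukasiewicz T-norms repeated mismatches count as well, so that terms differing in one place can be closer than terms differing in many.

Most work on unification in this setting is first-order. It includes Sessa's weak unification~\cite{Sessa}, its extensions to mismatching arities~\cite{AKP} and to proximity relations~\cite{KP}, and its use in logic programming~\cite{FASILL}. Ehling and Kutsia~\cite{EK} give rule-based algorithms for a class of first-order theories over quantales, which need not be idempotent. Narrowing in such theories is studied in~\cite{ALEK}.

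The closest work is that of Dundua and Kutsia~\cite{DK}, who treat Miller's higher-order patterns~\cite{Miller,Nipkow}. For the minimum T-norm, their algorithm computes a most general unifier (mgu) of maximal degree. They show that it loses both completeness and maximality under the product T-norm. As a remedy they suggest, without proof, branching over all similar symbols during variable elimination. Unifiers can have exponentially many symbol occurrences, so this search can have doubly exponentially many branches.

\paragraph*{Our contribution.}
We allow an arbitrary T-norm. We assume that the \emph{classes} of the similarity relation, i.e., the connected components of its positive part, are finite. Without this assumption a maximal degree need not exist. The results are as follows.
\begin{itemize}
\item Every solvable problem has a degree-maximal unifier $\sigma$ that is a \emph{symbolwise mgu}: any unifier $\tau$ agrees with an instance of $\sigma$ at each position, to at least the degree of $\tau$ (Theorems~\ref{thm:sound} and~\ref{thm:complete}). For the minimum T-norm this gives the theorem of~\cite{DK}. For all other T-norms, the generality relation of~\cite{DK} admits problems without finite complete sets of unifiers (Proposition~\ref{prop:nofinite}).
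\item For classes of bounded size, a polynomial-size representation of $\sigma$ is computed in deterministic polynomial time, apart from one call to a graph labeling problem and the evaluation of the degree (Theorem~\ref{thm:term}).
\item This yields complexity results (Theorem~\ref{thm:complexity}). Unifiability is in P for every fixed T-norm, finite similarity relation, and cut value. When rational degrees are part of the input and the T-norm can be evaluated in polynomial time, it is in NP, and in P for classes of size two. For the product and {\L}ukasiewicz T-norms, size three makes it NP-complete. For the product T-norm we also classify the finite similarity relations that arise from integer metrics.
\end{itemize}

We view unification as the task of labeling an exponentially large graph with few prelabeled vertices. We show that every optimal labeling gives a symbolwise mgu, and that the graph can be compressed while it is being generated.

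The compression uses known tools. The pushing lemma and a randomized sparsifier for labelings with additive metric costs are due to Reidl and Wahlstr\"om~\cite{RW}, who build on~\cite{KW}. Koana and Kumabe~\cite{KK} derandomized the underlying cut-covering method with the polynomial technique of~\cite{CGGRT,KS}. Lemmas~\ref{lem:push} and~\ref{lem:safe} adapt these ideas to T-norms, and we include their proofs. Replacing parts of a hierarchically defined graph by small equivalents is the method of~\cite{LW}, and our order of decomposition is in the spirit of~\cite{PW}.

\paragraph*{Organization.}
Section~\ref{sect:prelim} fixes the terminology and explains the choice of the generality relation. The algorithm, with its termination, soundness, and completeness, is in Section~\ref{sect:unif}. Section~\ref{sect:disc} treats particular T-norms and complexity, and Section~\ref{sect:concl} lists open questions.

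\section{Preliminaries}
\label{sect:prelim}

\subsubsection*{Term Language.}
We use simply typed terms in $\eta$-long $\beta$-normal form, modulo $\alpha$-conversion. A term $\lambda\vec x.h(t_1,\ldots,t_m)$ has \emph{head} $h$ and \emph{body} $h(t_1,\ldots,t_m)$, which is of basic type. It is \emph{flexible} if $h$ is a free variable, and \emph{rigid} if $h$ is a constant or a bound variable. Free variables are written in capitals, and $\fv$ collects them. A bound variable is \emph{loose} in a subterm if its binder lies outside. In a \emph{pattern}, free variables are applied only to distinct bound variables. As in~\cite{DK}, all terms in problems and substitutions are patterns. They have no loose variables.

We view a pattern as a tree. A rigid node has children $t_1,\ldots,t_m$ and arity $m$. A flexible node is a leaf and has arity $0$. Positions and heights refer to this tree, and $\epsilon$ is the root position. For $p\in\pos(t)$, we write $t|_p$ for the body at $p$ and $t(p)$ for its head. We use the following fact throughout. A substitution $\sigma$ preserves the heads at rigid positions, and if $t|_p=X(\vec x)$, then $(t\sigma)|_p$ is the body of $X\sigma$ up to an injective renaming of loose variables.

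To share subterms, we represent substitutions in \emph{triangular form}. This is a list of bindings of distinct variables, each of the shape
\[
K\mapsto\lambda\vec y.K'(\vec y\,')\quad\text{or}\quad
K\mapsto\lambda\vec y.h(\lambda\vec z_1.K_1(\vec y_1),\ldots,\lambda\vec z_m.K_m(\vec y_m))
\]
with $h$ rigid, where no variable occurs on the right of its own binding or of a later one. The list denotes the composition of its bindings.

Ordinary (crisp) pattern unification is known to be efficient~\cite{Qian}. We derive the format that we need from the standard rules~\cite{Miller,Nipkow}.

\begin{lemma}\label{lem:crisp}
In polynomial time one can decide whether a crisp pattern unification problem is solvable and, if it is, compute an mgu in triangular form.
\end{lemma}
\begin{proof}
Let $n$ be the size of the problem. Name each rigid body by a fresh variable applied to all bound variables in scope. Leaving outer binders implicit, we get $O(n)$ equations. Each is flex-flex or a \emph{definition} $K(\vec y)=h(\lambda\vec z_1.K_1(\vec y_1),\ldots)$. Repeatedly take the first applicable step below.
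\begin{enumerate}
\item Solve a flex-flex equation by the standard rule, delete it, and record and apply the bindings.
\item Suppose a loose variable on the right of a definition is absent from its left. Fail if it is the head. Otherwise prune that argument of the relevant $K_i$, recording and applying the binding.
\item Suppose two definitions have the same head on the left. Rename loose variables so that the left sides coincide. Fail if the heads on the right differ. Otherwise replace one definition by the flex-flex equations between corresponding arguments.
\end{enumerate}
These steps preserve the solutions on the original variables and the two shapes of equations. Step~3 removes a definition, so it occurs $O(n)$ times, and Step~1 occurs $O(n^2)$ times. Step~2 lowers the total number of parameters of the free variables present. That number is $O(n^2)$ and never grows.

At the end each variable has at most one definition. Cyclic definitions are unsolvable, by comparison of heights. Acyclic ones are appended to the recorded bindings in topological order. \qed
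\end{proof}

\subsubsection*{Fuzzy Relations.}
A \emph{T-norm} $\wedge$ makes $[0,1]$ a commutative monoid with unit $1$ and is monotone in both arguments. We do not assume continuity. We speak of \emph{products} and \emph{factors} with respect to $\wedge$. Omitting factors never lowers a product.

A \emph{similarity relation} $\cR$ maps pairs of constants to $[0,1]$. It is symmetric, is $0$ on constants of different types, and satisfies $\cR(a,a)=1$ and \emph{transitivity}: $\cR(a,c)\ge\cR(a,b)\wedge\cR(b,c)$. Its \emph{classes} are the connected components of the graph $\{(a,b)\mid\cR(a,b)>0\}$. Unless stated otherwise, all classes are finite. We call $\cR$ \emph{finite} if, in addition, only finitely many classes have more than one element.

Fix a representative of each class, and let $\ov t$ be $t$ with every constant replaced by its representative. The same notation applies to substitutions and problems, and $\ov{t\sigma}=\ov t\,\ov\sigma$. If $\ov t=\ov s$, put
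\[
\cR(t,s)=\bigwedge_p\cR(t(p),s(p)),\qquad \cR_{\min}(t,s)=\min_p\cR(t(p),s(p)),
\]
where $p$ ranges over the positions of constants. Both values are $1$ if there are no such positions, and both are $0$ if $\ov t\ne\ov s$. On patterns, $\cR$ is the relation defined in~\cite{DK}.

\begin{definition}[Problem, degree, unifier, symbolwise mgu]\label{def:mgu}
A \emph{problem} $P$ is a finite multiset of equations $t_j\eqq s_j$ between patterns of equal type. The \emph{degree} of a substitution $\sigma$ is $\dg_P(\sigma)=\bigwedge_j\cR(t_j\sigma,s_j\sigma)$. For a \emph{cut value} $\mu\in(0,1]$, we call $\sigma$ an $(\cR,\mu)$-\emph{unifier} if $\dg_P(\sigma)\ge\mu$. Such a unifier is \emph{degree-maximal} if no unifier has a higher degree. It is a \emph{symbolwise mgu} if for every $(\cR,\mu)$-unifier $\tau$ there is a substitution $\varphi$ with
\[
\cR_{\min}(X\sigma\varphi,X\tau)\ge\dg_P(\tau)\quad\text{for all }X\in\fv(P).
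\]
\end{definition}

In~\cite{DK}, $\sigma$ is more general than $\tau$, written here $\sigma\preceq\tau$, if some $\varphi$ satisfies $\cR(X\sigma\varphi,X\tau)\ge\mu$ for all $X\in\fv(P)$. For $\wedge=\min$ we have $\cR=\cR_{\min}$, so a symbolwise mgu is an mgu in that sense. For the other T-norms, $\preceq$ is too demanding. In particular, the finite branching suggested in~\cite[Sect.~4]{DK} cannot in general be complete with respect to it.

\begin{proposition}\label{prop:nofinite}
For every T-norm other than $\min$ there are a finite $\cR$, a cut value $\mu$, and a first-order problem $P$ with the following property. For every finite set $M$ of $(\cR,\mu)$-unifiers of $P$, some $(\cR,\mu)$-unifier $\tau$ satisfies $\sigma\preceq\tau$ for no $\sigma\in M$.
\end{proposition}
\begin{proof}
Only $\min$ is idempotent, so $\mu\wedge\mu<\mu$ for some $\mu$. Let $\cR(a,b)=\mu$, let all other classes be singletons, and put
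\[
P=\{X\eqq f(Y,Y),\ Y\eqq Z,\ X'\eqq f(Z,Z)\}.
\]
Let $\tau_i$ map $Y$ to $g^i(a)$ and $Z$ to $g^i(b)$, and solve the other two equations exactly. Its degree is $\mu$.

Suppose that $\sigma$ is a unifier, $\sigma\preceq\tau_i$ by means of $\varphi$, and $i$ exceeds the height of $Y\sigma$. Then $Y\sigma\varphi=g^i(c)$ with $c\in\{a,b\}$. Hence the pattern $Y\sigma$ is $g^j(H)$ for a variable $H$ without arguments. Since $\sigma$ has positive degree, $Z\sigma=Y\sigma$ and $X\sigma=X'\sigma=f(Y\sigma,Y\sigma)$. So $X\sigma\varphi=X'\sigma\varphi=f(g^i(c),g^i(c))$. The similarity of this term to one of $X\tau_i$ and $X'\tau_i$ is $\mu\wedge\mu<\mu$, a contradiction. Thus $\tau=\tau_i$ works for large $i$. \qed
\end{proof}

\begin{example}\label{ex:one}
Take the product T-norm and $\cR(a,b)=1/2$, with all other classes singletons. Let $P$ consist of the first equation below and two copies of the second:
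\[
\lambda x,y.F(x)\eqq\lambda x,y.f(G(y,x),G(y,x)),\qquad
\lambda x.F(x)\eqq\lambda x.f(a(x),b(x)).
\]
The substitution $\sigma_1=\{F\mapsto\lambda x.f(a(x),b(x)),\ G\mapsto\lambda y,x.a(x)\}$ has degree $1/2$. A substitution that solves the first equation exactly has degree at most $1/4$. So subterms that crisp unification would share may need different symbols.
\end{example}

\subsubsection*{Networks.}
A \emph{network} is a finite undirected multigraph whose vertices are \emph{terminals} or \emph{inner} vertices. Each terminal has exactly one incident edge, which is not a loop. Each component is assigned a class, and each terminal has a fixed label from that class. We admit a dummy class $\{*\}$ with $\cR(*,*)=1$.

A \emph{labeling} $\ell$ extends the terminal labels to all vertices, within the assigned classes. Its \emph{value} is $\val(\ell)=\bigwedge_{uv}\cR(\ell(u),\ell(v))$, with one factor per edge. It is \emph{optimal} if its value is maximal. An edge $uv$ with $\ell(u)\ne\ell(v)$ is a \emph{mismatch}. Loops do not affect values, and optimal labelings of the components combine into an optimal labeling.

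An edge \emph{meets} a set $S$ if it has an end in $S$, and $\delta(S)$ is the set of edges joining $S$ to its complement. An edge is \emph{inner} if it joins two distinct inner vertices. Let $I$ be the set of inner vertices. For $U\subseteq I$ put
\[
\mc(U)=\min\{|\delta(S)|\mid U\subseteq S\subseteq I\}.
\]
By Menger's theorem, this is the largest number of edge-disjoint paths from $U$ to terminals. It is at most the number of terminals. Part~(a) below is the T-norm version of~\cite[Lemma~4.1]{RW}.

\begin{lemma}\label{lem:push}
Consider a connected network with $k$ terminals and a class of size at most $q$.
\begin{itemize}
\item[(a)] Let $U$ be the set of inner vertices with label $a$ under $\ell$. If $U\subseteq S\subseteq I$ and $|\delta(S)|=\mc(U)$, then relabeling all of $S$ by $a$ does not lower the value.
\item[(b)] Some optimal labeling has at most $qk$ mismatches.
\end{itemize}
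\end{lemma}
\begin{proof}
(a) Take $\mc(U)$ edge-disjoint paths from $U$ to terminals. Each uses exactly one edge $xy\in\delta(S)$, where $y\notin S$, and each edge of $\delta(S)$ is used. Truncate each path at its $y$. The truncated paths consist of edges meeting $S$. By transitivity, the new factor $\cR(a,\ell(y))$ of $xy$ is at least the product of the old factors along its path. Edges inside $S$ get the factor $1$, and edges not meeting $S$ keep their factors.

(b) The claim is trivial if the network is a single edge between terminals. Otherwise every edge meets $I$. Take an optimal labeling with the fewest mismatches. Suppose that, for some label, more than $k$ mismatches meet its set $U$. Apply~(a). Afterwards at most $|\delta(S)|\le k$ mismatches meet $S$, and the other edges are unchanged. This contradicts the choice of the labeling. Summing over the labels gives the bound. \qed
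\end{proof}

\section{Similarity-based pattern unification for arbitrary T-norms}
\label{sect:unif}

Fix a problem $P$ of size $n\ge2$, counting types. The classes of its constants are supplied with it and have at most $q$ elements each. If $\dg_P(\tau)>0$, then $\ov\tau$ is a crisp unifier of $\ov P$. The algorithm therefore begins by applying Lemma~\ref{lem:crisp} to $\ov P$, and fails if $\ov P$ is unsolvable. Otherwise let $\vartheta$ be the mgu, restricted to $\fv(P)$. It remains to choose a constant for each occurrence of a representative in $\vartheta$.

This choice is described by the \emph{position network} $\Gamma$. Let $r$ range over the sides of the equations, with different occurrences kept apart.
\begin{itemize}
\item The terminals are the pairs $\langle r,p\rangle$ with $p$ a rigid position of $r$. The \emph{body} of such a terminal is $(\ov r\vartheta)|_p$.
\item The inner vertices are the pairs $(X,p)$ with $X\in\fv(P)$ and $p\in\pos(X\vartheta)$. The body of $(X,p)$ is $(X\vartheta)|_p$.
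\item Each $p\in\pos(\ov r\vartheta)$ has an \emph{origin} $\org(r,p)$. It is $\langle r,p\rangle$ if $p$ is a rigid position of $r$. Otherwise $p=p_1p_2$ with $r(p_1)$ a free variable $X$, and the origin is $(X,p_2)$.
\item For each equation $t_j\eqq s_j$ and each position $p$ of $\ov{t_j}\vartheta=\ov{s_j}\vartheta$, an edge $(j,p)$ joins $\org(t_j,p)$ and $\org(s_j,p)$.
\end{itemize}
Adjacent vertices have the same body up to renaming of loose variables. So each component has a height and an arity, and is rigid or flexible. If its head is a constant, it gets the class of that constant, and its terminals $\langle r,p\rangle$ get the labels $r(p)$. The other components get the class $\{*\}$. For a labeling $\ell$ of $\Gamma$, let $\vartheta_\ell$ arise from $\vartheta$ by replacing the constant at each position $p$ of $X\vartheta$ by $\ell(X,p)$.

For $i$ up to the arity, define \emph{successors} by $(X,p)\cdot i=(X,pi)$ and $\langle r,p\rangle\cdot i=\org(r,pi)$. Iteration defines $v\cdot p$ for every position $p$ of the body of $v$. If the edge $(j,p)$ joins $u$ and $v$, then its successor $(j,pi)$ joins $u\cdot i$ and $v\cdot i$. The terminals and the vertices $(X,\epsilon)$ are called \emph{input vertices}. There are at most $n$ of them, and every successor of a terminal is one.

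\begin{lemma}\label{lem:structure}
Every rigid component of $\Gamma$ contains a terminal. For each free variable $H$, the vertices whose body has head $H$ lie in one component. There are at most $n$ components, and all heights are less than $n$.
\end{lemma}
\begin{proof}
Let $C$ be a component without terminals, and let $Z$ be a fresh variable of the basic type of its bodies. Obtain $\vartheta'$ by replacing $(X\vartheta)|_p$ by $Z$ for all $(X,p)\in C$. These subterms have equal height, so none contains another. Then $\ov r\vartheta'$ arises from $\ov r\vartheta$ by putting $Z$ at exactly the positions whose origin is in $C$. As $C$ is a component, these positions are the same on both sides of each equation. So $\vartheta'$ unifies $\ov P$, and $\vartheta'=\vartheta\psi$ on $\fv(P)$ for some $\psi$.

Substitutions preserve rigid heads. Hence $C$ is flexible, say with head $H$, and $H\psi$ has head $Z$. Every occurrence of $H$ in $\vartheta$ thus becomes $Z$ in $\vartheta'$, and so belongs to $C$. Since flexible components have no terminals, the first two claims follow.

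For a vertex $(X,pi)$, the vertex $(X,p)$ is rigid and hence connected to a terminal $o$. So $(X,pi)$ is connected to the input vertex $o\cdot i$. Every component therefore contains an input vertex. Finally, the vertices along a branch have different heights and lie in different components. \qed
\end{proof}

The network $\Gamma$ can be exponentially large, and the algorithm builds only a contraction of it. Its rules act on \emph{configurations} $\Omega;\Delta;T$. Here $\Omega$ is the working graph and $\Delta$ is the finished network. The table $T$ stores a vertex $\start(X)$ for each $X\in\fv(P)$, and the successors of the inner vertices of $\Delta$. Bodies are kept, up to renaming, as pointers into $P$ or into the triangular form of $\vartheta$. Heights and arities are computed from them in polynomial time.

Initially $\Omega$ consists of the input vertices and the edges $(j,\epsilon)$, the network $\Delta$ is empty, and $\start(X)=(X,\epsilon)$. Loops are discarded whenever they arise. Each step selects a component $C$ of the working graph \emph{of greatest height}. Put $\Lambda=qn(2n+1)^q$.

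\medskip\noindent\textsf{Mer:} \textbf{Merge}
\[
C\uplus\Omega;\,\Delta;\,T\ \leadsto\ (C/e)\uplus\Omega;\,\Delta;\,T/e,
\]
if $C$ has more than $\Lambda$ inner edges. Here $e$ is the inner edge returned by \Safe$(C)$, and $/e$ identifies its two ends.

\medskip\noindent\textsf{Dec:} \textbf{Decomposition}
\[
C\uplus\Omega;\,\Delta;\,T\ \leadsto\ \Omega\cup C\cdot1\cup\cdots\cup C\cdot m;\,\Delta\uplus C;\,T',
\]
if $C$ has at most $\Lambda$ inner edges and has arity $m\ge0$. For each inner vertex $u$ of $C$, new inner vertices $u\cdot1,\ldots,u\cdot m$ are created, and $T'$ records them. For each edge $e=uv$ of $C$, the graph $C\cdot i$ has a new edge $e\cdot i$ between $u\cdot i$ and $v\cdot i$.
\medskip

The auxiliary function \Safe\ is given by the next lemma. An inner edge of a connected network is \emph{safe} if, for every choice of a class of size at most $q$ and of terminal labels in it, some optimal labeling gives its ends the same label.

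\begin{lemma}\label{lem:safe}
Let $C$ be a loopless connected network with $m$ edges and $k$ terminals. If $C$ has more than $qk(2k+1)^q$ inner edges, then a safe edge can be found deterministically in time $m^{O(q)}$, without consulting $\cR$ or $\wedge$.
\end{lemma}
\begin{proof}
If $k=0$, constant labelings are optimal and every edge is safe. Let $k\ge1$. We approximate $\mc$ by dimensions of vector spaces and then count dimensions.

\emph{Matchings.} Consider a bipartite graph with sides $A$ and $B$. Let $N=|A|$, let $D\ge1$ be an integer, and put $M=N(D+N)$. Number the vertices $c\in A\cup B$ by distinct integers $\xi_c\in\{1,\ldots,|A|+|B|\}$. For $a\in A$, let $V_a$ be the space of polynomials $(x-\xi_a)^Mg$ with $g\in\mathbb Q[x]$ of degree less than $D$. Define a linear map $\Phi_a\colon V_a\to(\mathbb Q^{D+2N})^B$ as follows. Block $b$ of $\Phi_a(f)$ lists the first $D+2N$ Taylor coefficients of $f$ at $\xi_b$ if $b$ is adjacent to $a$, and is zero otherwise.

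For $A'\subseteq A$, put $W(A')=\sum_{a\in A'}\Phi_a(V_a)$, and let $\nu(A')$ be the largest size of a matching between $A'$ and $B$. Clearly $\dim W(A')\le D|A'|$. We claim that
\begin{equation}\label{eq:match}
D\,\nu(A')\le\dim W(A')\le(D+2N)\,\nu(A').
\end{equation}
By K\H{o}nig's theorem, $\nu(A')$ vertices cover all edges at $A'$. Each of them accounts for at most $D+2N$ dimensions, which gives the upper bound.

For the lower bound we may assume that all of $A'$ can be matched. Suppose that $\sum_{a\in J}\Phi_a(f_a)=0$, where $\emptyset\ne J\subseteq A'$ and $0\ne f_a\in V_a$. Let $V$ be the span of the $f_a$, let $s=\dim V$, and let $\omega$ be the Wronskian of a basis of $V$. It is a nonzero polynomial of degree less than $s(M+D)$, and a change of basis multiplies it by a nonzero constant. If a nonzero member of $V$ vanishes to order $h$ at a point, then $\omega$ vanishes there to order at least $h-N$, as one sees by including that member in the basis.

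The points $\xi_a$ give $|J|(M-N)<s(M+D)$. If $s<|J|$, this implies $M<sD+(s+1)N\le M$, which is absurd. So $s=|J|$ and the $f_a$ are independent. For each neighbor $b$ of $J$, the sum of the $f_a$ with $a$ adjacent to $b$ is then nonzero, and it vanishes at $\xi_b$ to order at least $D+2N$. There are at least $s$ such neighbors. Hence $\omega$ has degree at least $s(M-N)+s(D+N)=s(M+D)$. This contradiction proves~\eqref{eq:match}.

\emph{Cuts.} Now let $B$ be the edge set of $C$. The side $A$ consists of a set $A_0$ and sets $A_v$ for $v\in I$. For each inner edge $e$, the set $A_0$ has an element $e'$, adjacent to $e$ and to all edges sharing an end with $e$. The set $A_v$ has $k$ elements, each adjacent to all edges at $v$. For $U\subseteq I$ and $A_U=\bigcup_{v\in U}A_v$, we have
\[
\nu(A_0\cup A_U)=|A_0|+\mc(U).
\]
Indeed, a maximum matching exceeds the matching that pairs each $e'$ with $e$ by the largest number of vertex-disjoint augmenting paths. An augmenting path starts in $A_U$ and continues $e_1,e_1',e_2,\ldots,e_h$. Here $e_1$ meets $U$, consecutive $e_i$ share an end, and $e_h$ ends in a terminal. It thus contains an element of $\delta(S)$ whenever $U\subseteq S\subseteq I$. Conversely, $\mc(U)\le k$ edge-disjoint paths from $U$ to terminals give that many disjoint augmenting paths.

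Put $E=2Nm$, $D=2E$, and $L(U)=W(A_0\cup A_U)/W(A_0)$. Then $L(U\cup U')=L(U)+L(U')$. Since $\dim W(A_0)=D|A_0|$ and $\nu\le m$, we get from~\eqref{eq:match}
\begin{equation}\label{eq:cut}
2E\,\mc(U)\le\dim L(U)\le2E\,\mc(U)+E.
\end{equation}

\emph{Counting.} Number the inner edges, and give the $i$-th one, $e=uv$, the vector $z_e=(1,i,\ldots,i^{qk-1})$. Any $qk$ of these vectors are independent. Put
\[
Z_e=L(\{u,v\})^{\otimes q}\otimes z_e,\qquad
g(e)=\dim\sum_fZ_f-\dim\sum_{f\ne e}Z_f,
\]
where $f$ ranges over the inner edges. If we add the spaces $Z_e$ one at a time, each raises the dimension by at least $g(e)$. Therefore
\[
\sum_eg(e)\le qk\,(\dim L(I))^q\le qk(2k+1)^qE^q.
\]
So some inner edge has $g(e)<E^q$, and \Safe\ returns such an edge. It is found by Gaussian elimination on rational matrices of total bit size $m^{O(q)}$.

It remains to show that an unsafe inner edge $e=uv$ has $g(e)\ge E^q$. Choose a class and terminal labels for which $e$ is a mismatch in every optimal labeling. By Lemma~\ref{lem:push}(b), take an optimal labeling with at most $qk$ mismatches. Partition $I$ by label and list the parts as $U_1,\ldots,U_q$, with repetitions if necessary. Then $\mc(U_i\cup\{u,v\})>\mc(U_i)$ for each $i$. Otherwise Lemma~\ref{lem:push}(a) would give an optimal labeling in which $u$ and $v$ agree.

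Let $\pi_i$ be the quotient map from $L(I)$ to $L(I)/L(U_i)$. By~\eqref{eq:cut}, $\pi_i(L(\{u,v\}))$ has dimension at least $E$. Choose a linear functional $\chi$ with $\chi(z_e)=1$ and $\chi(z_f)=0$ for all other inner mismatches $f$. Under $\pi_1\otimes\cdots\otimes\pi_q\otimes\chi$, the image of $Z_e$ has dimension at least $E^q$. Every other $Z_f$ is mapped to zero, because $f$ is a mismatch or has both ends in some $U_i$. Hence $g(e)\ge E^q$. \qed
\end{proof}

The algorithm \hopt\ computes $\vartheta$ and applies the two rules until the working graph is empty. It then calls a procedure \Lab, which returns an optimal labeling $\ell_0$ of $\Delta$. It sets
\[
\ell(X,p)=\ell_0(\start(X)\cdot p),\qquad\dg=\val(\ell_0).
\]
It fails if $\dg<\mu$, and otherwise returns $(\vartheta_\ell,\dg)$. Only this last phase depends on the T-norm and on the numerical degrees. Whenever products of degrees can be compared, \Lab\ can be implemented by enumeration. Section~\ref{sect:disc} gives efficient implementations.

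\begin{example}
For Example~\ref{ex:one}, with representative $a$, we have $\vartheta=\{F\mapsto\lambda x.f(a(x),a(x)),\ G\mapsto\lambda y,x.a(x)\}$. The first selected component joins $u=(F,\epsilon)$ to three terminals labeled $f$. After \textsf{Dec}, the next component is the path $u\cdot1,\ (G,\epsilon),\ u\cdot2$, with two terminals $a$ attached to $u\cdot1$ and two terminals $b$ attached to $u\cdot2$. The last component has class $\{*\}$. The labels $a,a,b$ on the path are optimal and give the answer $(\sigma_1,1/2)$, provided that $\mu\le1/2$.

No merging occurs here. It is needed for problems such as $\{X_i\eqq f(X_{i+1},X_{i+1})\mid0\le i<h\}$, where the component of $(X_h,\epsilon)$ in $\Gamma$ has $2^{h+1}-1$ vertices.
\end{example}

The \emph{unfolding} of a configuration $\Omega;\Delta;T$ is the graph that \textsf{Dec} alone would produce if the bound $\Lambda$ were ignored. It consists of $\Delta$, the terminals of $\Omega$, distinct vertices $u\cdot p$ for the inner vertices $u$ of $\Omega$, and edges $e\cdot p$ for the edges $e$ of $\Omega$. Here $p$ ranges over the positions of the respective body.

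\begin{lemma}\label{lem:inv}
The unfolding of every reachable configuration arises from $\Gamma$ by contracting inner edges and discarding loops, with $(X,p)$ going to $\start(X)\cdot p$. It has the same optimal value as $\Gamma$, and the selected component is one of its components.
\end{lemma}
\begin{proof}
The greatest height in the working graph never increases. So the successors of a terminal of $\Omega$ have not yet been merged or removed, and \textsf{Dec} and the unfolding are well defined. All edges $e\cdot p$ with $p\ne\epsilon$ lie at smaller heights than the selected component $C$. Hence $C$ is a component of the unfolding.

We prove the other claims by induction. The initial unfolding is $\Gamma$ without its loops, and \textsf{Dec} does not change the unfolding. Consider a \textsf{Mer} step. By the induction hypothesis $C$ is a network with at most $n$ terminals, so Lemma~\ref{lem:safe} applies and the chosen edge $e$ is safe. The step contracts the edges $e\cdot p$ for all $p$. It suffices to find an optimal labeling of the old unfolding in which none of them is a mismatch.

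Let $I$ be the set of inner vertices of $C$. The sets $I\cdot p$ are pairwise disjoint copies of $I$. For a terminal $o$ of $\Omega$, a vertex $o\cdot p'$ is a terminal or descends from an inner input vertex of smaller height than $C$. It therefore lies in none of these copies. Consequently, the edges meeting $I\cdot p$ are exactly the edges $f\cdot p$ with $f$ in $C$.

Start with an optimal labeling and treat each $p$ in turn. Give $C$ the class of $C\cdot p$, and give each terminal $o$ of $C$ the current label of $o\cdot p$. By safety, some optimal labeling of this network has no mismatch at $e$. Copy it to $I\cdot p$. The product over the edges meeting $I\cdot p$ does not decrease, and no other factor changes. The labels of the other copies are untouched. In the end we have the required labeling. \qed
\end{proof}

\begin{theorem}[Termination of \hopt]\label{thm:term}
Let $P$ have size $n$ and let the classes of its constants have at most $q$ elements. For every T-norm, \hopt\ takes deterministic time $n^{O(q^2)}$, apart from at most one call to \Lab\ on a network of size $n^{O(q)}$ and the evaluation and comparison of $\dg$. A returned substitution is in triangular form and has size $n^{O(q)}$.
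\end{theorem}
\begin{proof}
Contraction preserves the number of components. By Lemmas~\ref{lem:structure} and~\ref{lem:inv}, \textsf{Dec} is therefore applied at most $n$ times. Each application moves a connected graph with at most $\Lambda+n$ edges to $\Delta$ and adds at most $n$ copies of it to $\Omega$. Each \textsf{Mer} step removes an edge. So the number of steps and the sizes of all graphs are $n^{O(q)}$. By Lemma~\ref{lem:safe}, each step takes time $n^{O(q^2)}$.

The output is obtained by copying the triangular form of $\vartheta$. For a variable $K$ with a binding and an inner vertex $w$ of $\Delta$, let $K^w$ be a new variable. If $K$ has no binding, put $K^w=K$. Bind each $X\in\fv(P)$ that has a binding to $X^{\start(X)}$. For each new variable $K^w$ reached from these, copy the binding of $K$ with the following changes. In a flexible binding, replace $K'$ by $(K')^w$. In a rigid binding, replace $K_i$ by $K_i^{w\cdot i}$, and replace the head by $\ell_0(w)$ if it is a constant. Order the copies like the originals.

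Position $p$ of the image of $X$ is then produced by a copy with superscript $\start(X)\cdot p$ whenever $p$ is rigid. So the list denotes $\vartheta_\ell$ on $\fv(P)$. Its size is $n^{O(q)}$. \qed
\end{proof}

\begin{theorem}[Soundness of \hopt]\label{thm:sound}
For every T-norm and every similarity relation with finite classes, if \hopt\ returns $(\sigma,\dg)$, then $\dg_P(\sigma)=\dg\ge\mu$.
\end{theorem}
\begin{proof}
We have $\sigma=\vartheta_\ell$. By Lemma~\ref{lem:inv}, $\ell$ is an optimal labeling of $\Gamma$ and has value $\dg$. By Lemma~\ref{lem:structure}, every constant of $\vartheta$ occurs in $\ov P$, so $\ov\sigma=\vartheta$. Hence $\ov{t_j\sigma}=\ov{s_j\sigma}$ for all $j$. If $r\sigma$ has a constant at $p$, that constant is $\ell(\org(r,p))$. So $\dg_P(\sigma)$ and $\val(\ell)$ have the same factors, apart from the factors $1$ of dummy components. The algorithm has checked that $\dg\ge\mu$. \qed
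\end{proof}

For completeness we show that an optimal labeling is close to every other labeling at each vertex. Transitivity alone gives the bound $\val(\ell)\wedge\val(\kappa)$, which can be below the cut value. Optimality removes the first factor.

\begin{lemma}\label{lem:stable}
Let $\ell$ be an optimal labeling of a network and $\kappa$ any labeling. If the component of $v$ contains a terminal, then $\cR(\ell(v),\kappa(v))\ge\val(\kappa)$.
\end{lemma}
\begin{proof}
We may assume that $v$ is inner. If $\mc(\{v\})\ge2$, put $S=\emptyset$ and $w=v$. Otherwise choose an inclusion-maximal $S\subseteq I$ with $v\in S$ and $|\delta(S)|=1$, and let $w$ be the outer end of that edge. In both cases there is a path $Q_0$ from $v$ to $w$ all of whose edges meet $S$.

In the second case, if $w$ is inner, then $\mc(\{w\})\ge2$. For suppose that $w\in S'\subseteq I$ and $|\delta(S')|\le1$. Then $\delta(S\cup S')$ is contained in $\delta(S')$, and it is nonempty because $v$ is connected to a terminal. This contradicts the maximality of $S$. So in all cases there are edge-disjoint simple paths $Q_1,Q_2$ from $w$ to terminals, both empty if $w$ is a terminal. They avoid $S$, since $|\delta(S)|\le1$.

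Let $\alpha$, $\alpha'$, and $\alpha_i$ be the products of the factors of $\ell$ over the edges meeting $S$, over all other edges, and over $Q_i$, respectively. Define $\beta,\beta',\beta_i$ likewise for $\kappa$. Giving all of $S$ the label of $w$ turns $\ell$ into a labeling of value $\alpha'$, and $\kappa$ into one of value $\beta'$. As $\ell$ is optimal,
\[
\alpha\wedge\alpha'=\alpha'\ge\beta'.
\]
Put $\gamma_i=\alpha\wedge\alpha_i$. Then $\gamma_1\wedge\gamma_2\ge\alpha\wedge\alpha\wedge\alpha'\ge\beta'$, and also $\beta_1\wedge\beta_2\ge\beta'$. If $\beta_1\ge\gamma_2$, the first inequality gives $\gamma_1\wedge\beta_1\ge\beta'$. Otherwise the second gives $\gamma_2\wedge\beta_2\ge\beta'$.

Choose $i$ with $\gamma_i\wedge\beta_i\ge\beta'$. Follow $Q_0Q_i$ from $v$ to its terminal, reading the labels of $\ell$, and return reading those of $\kappa$. The two labelings agree at the terminal, so transitivity gives
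\[
\cR(\ell(v),\kappa(v))\ge\alpha\wedge\alpha_i\wedge\beta_i\wedge\beta\ge\beta'\wedge\beta=\val(\kappa).
\]
This proves the lemma. \qed
\end{proof}

\begin{theorem}[Completeness of \hopt]\label{thm:complete}
For every T-norm and every similarity relation $\cR$ with finite classes, if $P$ has an $(\cR,\mu)$-unifier, then \hopt\ returns a degree-maximal symbolwise mgu of $P$.
\end{theorem}
\begin{proof}
Let $\tau$ be any $(\cR,\mu)$-unifier. Then $\ov\tau$ unifies $\ov P$. So $\vartheta$ exists and $\ov\tau=\vartheta\psi$ on $\fv(P)$ for some $\psi$. Define a labeling $\kappa$ of $\Gamma$ by $\kappa(X,p)=(X\tau)(p)$ for the positions $p$ of constants in $X\vartheta$. The non-dummy factors of $\val(\kappa)$ form a subfamily of the factors of $\dg_P(\tau)$. The computed labeling $\ell$ is optimal by Lemma~\ref{lem:inv}, so
\[
\dg=\val(\ell)\ge\val(\kappa)\ge\dg_P(\tau)\ge\mu.
\]
Thus \hopt\ succeeds, and $\sigma=\vartheta_\ell$ is degree-maximal by Theorem~\ref{thm:sound}.

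For each free variable $H$ of the terms $X\vartheta$, choose a vertex $(X_H,p_H)$ with body $H(\vec y)$, and put $H\varphi=\lambda\vec y.(X_H\tau)|_{p_H}$. Passing to representatives turns $(X_H\tau)|_{p_H}$ into $H(\vec y)\psi$. Hence its loose variables are among $\vec y$, and $\ov{H\varphi}=H\psi$. It follows that $\ov{X\sigma\varphi}=X\vartheta\psi=\ov{X\tau}$ for $X\in\fv(P)$. It remains to compare the constants of $X\sigma\varphi$ and $X\tau$. They occur at two kinds of positions.
\begin{itemize}
\item Let $p$ be the position of a constant in $X\vartheta$. The two constants are $\ell(X,p)$ and $\kappa(X,p)$. By Lemmas~\ref{lem:structure} and~\ref{lem:stable}, their similarity is at least $\val(\kappa)\ge\dg_P(\tau)$.
\item Let the position be $pp'$, where $(X\vartheta)(p)$ is a free variable $H$. The two constants are $(X_H\tau)(p_Hp')$ and $(X\tau)(pp')$. By Lemma~\ref{lem:structure}, a simple path of inner vertices $(X_i,p_i)$ joins $(X_H,p_H)$ to $(X,p)$. Consider the chain of constants $(X_i\tau)(p_ip')$. If two consecutive vertices are joined by the edge $(j,p'')$, then their constants are compared at position $p''p'$ of $t_j\tau$ and $s_j\tau$. Different edges thus give different factors of $\dg_P(\tau)$. By transitivity, the ends of the chain have similarity at least $\dg_P(\tau)$.
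\end{itemize}
Hence $\cR_{\min}(X\sigma\varphi,X\tau)\ge\dg_P(\tau)$ for all $X\in\fv(P)$. \qed
\end{proof}

The bound $\dg_P(\tau)$ cannot be raised, as $X\eqq a$ and $\tau=\{X\mapsto b\}$ show.

\section{Discussion}
\label{sect:disc}

\subsubsection*{From arbitrary T-norms to the minimum.}
Let $\wedge=\min$. In a connected network with terminals, give all inner vertices the label $a$ of one terminal. This is optimal, because transitivity bounds the value of any labeling by $\cR(a,b)$ for each terminal label $b$. So all inner edges are safe, whatever the size of the class. We may then take $\Lambda=0$ and merge arbitrary inner edges. Finiteness of classes served only to find safe edges and optimal labelings. Theorems~\ref{thm:sound} and~\ref{thm:complete} therefore give the degree-maximal mgu of~\cite{DK} for all similarity relations under $\min$, in polynomially many steps.

For general T-norms finiteness cannot be dropped. Take the product T-norm and $\cR=2^{-d}$ on constants $a_1,a_2,a_3,c_1,c_2,\ldots$ of one basic type, where
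\[
d(a_h,a_{h'})=2\ \ (h\ne h'),\qquad d(a_h,c_i)=1+1/i,\qquad d(c_i,c_j)=|1/i-1/j|.
\]
The degrees of substitutions for $\{X\eqq a_1,X\eqq a_2,X\eqq a_3\}$ have supremum $1/8$, which is not attained.

\subsubsection*{T-norms and complexity.}
Call a T-norm \emph{feasible} if the product of a list of rationals is rational and computable in polynomial time. The minimum, product, and {\L}ukasiewicz ($\max(0,x+y-1)$) T-norms are feasible. Unless declared fixed, $\mu$ and the tables of $\cR$ on the classes of the constants of $P$ are rational and part of the input.

We use the classification of the \emph{minimum 0-extension problem} for a fixed rational metric $d$ on a finite set $\Sigma$. Its input is a graph whose vertex set contains $\Sigma$, with nonnegative integer edge weights $c$. It asks for a map $\ell$ from the vertices to $\Sigma$ that fixes $\Sigma$ and minimizes $\sum_{uv}c(uv)\,d(\ell(u),\ell(v))$.

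Say that $z$ is \emph{between} $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$. The metric is \emph{modular} if, for any three points, some point is between each two of them. Its \emph{graph} joins two points if no third point is between them. The metric is \emph{orientable} if this graph can be oriented so that in every 4-cycle $x_1x_2x_3x_4$, the arc $x_1\to x_2$ implies $x_4\to x_3$. Hirai~\cite{Hirai} proved that the problem is solvable in polynomial time if $d$ is modular and orientable. Karzanov~\cite{Karzanov} proved that it is strongly NP-hard otherwise. For three points at mutual distance $1$, this is the 3-terminal cut problem, which is NP-hard with unit weights~\cite{DJPSY}.

\begin{theorem}[Complexity]\label{thm:complexity}
The following hold for higher-order patterns and similarity relations with finite classes.
\begin{enumerate}
\item For every T-norm and every fixed bound on the class size, $(\cR,\mu)$-unifiability is polynomial-time equivalent to deciding whether a network has a labeling of value at least $\mu$.
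\item For a feasible T-norm and classes of size at most two, \hopt\ can be implemented in polynomial time.
\item For every fixed T-norm, finite $\cR$, and $\mu$, unifiability is in \textup{P}. For the product and {\L}ukasiewicz T-norms, a degree-maximal symbolwise mgu is then computable in polynomial time as well.
\item For a feasible T-norm, unifiability is in \textup{NP}, with no bound on the class size. For the product and {\L}ukasiewicz T-norms it is \textup{NP}-complete, already for first-order terms and classes of size at most three.
\item Take the product T-norm and fix a finite $\cR$ with $\cR=\gamma^d$ on each class, where $\gamma\in(0,1)$ is rational and $d$ is an integer-valued metric on the class. If $d$ is modular and orientable on every class, then \hopt\ can be implemented in polynomial time. Otherwise unifiability, with $\mu$ in the input, is \textup{NP}-complete.
\end{enumerate}
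\end{theorem}
\begin{proof}
1. By Theorems~\ref{thm:term}--\ref{thm:complete}, the construction of $\Delta$ is one reduction. Conversely, given a network, delete the dummy components and those without terminals. Represent each terminal by its label, and each inner vertex by its own variable of the type of its class. Write one equation per edge, between the $\eta$-long forms of its ends. The position network of this problem is the remaining network together with dummy components.

2. In a component with class $\{a,b\}$, the value of a labeling is a nonincreasing function of its number of mismatches. So \Lab\ only has to compute a minimum cut between the terminals labeled $a$ and those labeled $b$.

3. Let $\Pi$ be the finite set of unordered pairs of distinct constants from a common class. The value of a labeling is determined by the vector in $\mathbb N^\Pi$ that counts its mismatches. The vectors of value at least $\mu$ form a downward closed set. By Dickson's lemma, this set is a finite union of boxes $\{x\mid x\le b\}$ with $b\in(\mathbb N\cup\{\infty\})^\Pi$. The boxes are built into the procedure, which tries each of them.

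Call a pair $\pi$ \emph{free} if $b_\pi=\infty$, and let $\sim$ be the equivalence on constants generated by the free pairs. Enumerate the ways to choose a set $F$ of edges of $\Delta$ and to label their ends, respecting classes and terminal labels, so that the edges of $F$ carry only non-free pairs, each $\pi$ at most $b_\pi$ times. There are polynomially many choices. Accept if, in each component of $\Delta-F$, all labels already present are $\sim$-equivalent, including those of terminals.

A labeling whose vector lies in the box gives an accepted choice. Conversely, given an accepted choice, label the remaining vertices of each component of $\Delta-F$ by one label present there, or by one arbitrary label if none is present. By transitivity, the factor of each edge outside $F$ is at least a product of degrees of free pairs. So the value is at least that of a vector in the box, hence at least $\mu$.

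For the two named T-norms, only finitely many products of degrees are at least $\mu$. Using each of them as a threshold finds an optimal labeling whenever the optimum is at least $\mu$.

4. By Lemma~\ref{lem:push}(b), $\Gamma$ has an optimal labeling $\ell$ with at most $qn$ mismatches. Call an edge $(j,p)$ \emph{active} if some $(j,pp')$ is a mismatch. Heights are less than $n$, so at most $qn^2$ edges are active. Contract all other edges, including those at terminals. As $\Gamma$ has at most $n$ components, at most $n+qn^2$ vertices remain. Both $\ell$ and the successor maps are well defined on them, since inactive edges are not mismatches and have inactive successors.

A nondeterministic procedure can thus guess a table of this size, with start vertices, successors, and labels. It applies the copying construction from the proof of Theorem~\ref{thm:term}. It rejects if an entry is missing or a constant is replaced by one from another class. The resulting $\sigma$ has polynomial size and satisfies $\ov\sigma=\vartheta$. For each pair of distinct constants, the procedure counts the positions at which $t_j\sigma$ and $s_j\sigma$ carry that pair. This is done by dynamic programming over pairs of nodes of the shared representation, since renaming bound variables does not affect the counts. It accepts if there are at most $qn$ mismatches in total and the product of their degrees is at least $\mu$.

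For hardness, take an instance of 3-terminal cut with unit weights and bound $c\ge1$, where $c$ is at most the number of edges. Split each terminal into copies of degree one and apply the reduction from part~1, with three constants of basic type. For the product T-norm, use the mutual degree $1/2$ and $\mu=2^{-c}$. For the {\L}ukasiewicz T-norm, use the mutual degree $1-1/(c+1)$ and $\mu=1/(c+1)$. In both cases the value is at least $\mu$ exactly when there are at most $c$ mismatches.

5. A labeling of a component has value $\gamma^{\sum_{uv}d(\ell(u),\ell(v))}$. After terminals with equal labels are identified, \Lab\ is therefore the minimum 0-extension problem, and Hirai's algorithm applies in the first case. In the second case, use Karzanov's theorem for an offending class. The weights and the cost bound $c$ may be taken to be polynomially bounded. Replace weights by parallel edges, split the terminals, put $\mu=\gamma^c$, and apply parts~1 and~4. \qed
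\end{proof}

\section{Conclusion}
\label{sect:concl}

For every T-norm and every similarity relation with finite classes, a solvable pattern unification problem has a degree-maximal symbolwise mgu. For classes of bounded size, finding it reduces in polynomial time to labeling a network. So binders, nested terms, and exponentially large unifiers add only polynomial overhead to the problem for equations between variables and constants.

Two questions remain open.
\begin{itemize}
\item Can the reduction to \Lab\ be made polynomial in both $n$ and $q$? The proof of Theorem~\ref{thm:complexity}(4) shows that the size of the answer is no obstacle.
\item Does the classification in Theorem~\ref{thm:complexity}(5) extend to all finite similarity relations under the product T-norm? The results on 0-extension that we use concern rational metrics, whereas $-\log\cR$ need not be a multiple of one.
\end{itemize}

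\end{document}
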